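# A Sharp Risk-Aversion Threshold for Dividend Barriers with Application to Mean-Variance Payout

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an insurer that maximizes a nonlinear functional of the present value of its dividends, a problem proposed by Gerber and Shiu. In the Cramér–Lundberg model with exponential claims of rate $\beta$, we prove that a barrier is optimal for every utility and every optimized certainty equivalent (OCE) with absolute risk aversion at most $\beta$. The barrier depends on time and on past dividends, and the bound $\beta$ cannot be raised. For heavy-tailed claims, arbitrarily small risk aversion can make every barrier suboptimal. As an application, we show that barriers can fail under the mean-variance objective for every atomless claim distribution.

## 1 Introduction

In the dividend problem of de Finetti (1957), an insurer maximizes the expected present value of the dividends paid before ruin. Gerber (1969) proved that with exponential claims it is optimal to pay out all surplus above a barrier. Barriers can fail for other claim laws (Azcue and Muler, 2005), but they remain optimal for completely monotone densities (Loeffen, 2008) and log-convex tails (Loeffen and Renaud, 2010). Miao (2026) studies the question in renewal models.

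These results assume risk-neutral shareholders. Gerber and Shiu (2004) proposed maximizing the expected utility of the present value instead. For Brownian surplus and exponential utility, Grandits et al. (2007) obtained a time-dependent barrier, assuming that an integral equation is solvable. Eisenberg and Krühner (2018) estimated the suboptimality of simple strategies under bounded dividend rates. The work closest to ours is Bäuerle and Jaśkiewicz (2015), which treats a discrete-time model and obtains band policies for exponential utility and partial structure for power utility.

To our knowledge, it has remained open whether Gerber's theorem holds for general risk preferences. We determine the exact level of risk aversion up to which it does. Our starting point is the approach of Xie (2025): reduce an OCE to an expected utility, add the accumulated discounted reward to the state, and characterize optimality through a q-function and a martingale condition. The main new step is a single-crossing property of the augmented value function. Above the threshold, a claim can make shareholders *accelerate* their dividends, which no barrier permits.

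## 2 Problem Formulation

Claims $\xi_i>0$ are i.i.d. with law $F$ and tail $\bar F$. They arrive according to an independent Poisson process $(N_s)$ of rate $\lambda>0$. With premium rate $c>0$, the surplus is
$$X_s=x+cs-\sum_{i\le N_s}\xi_i-D_s .$$
A strategy $D$ is a right-continuous nondecreasing process, adapted to the claims, with $D_{0-}=0$. Payments may not make the surplus negative, and they cease once a claim does so. For a discount rate $\delta>0$, put $z_s=e^{-\delta s}$ and
$$Z=\int_{[0,\infty)}z_s\,dD_s\in[0,x+c/\delta].$$
The objective is an expected utility $\mathbb E\,U(y+Z)$, where $y$ is the shareholders' initial wealth, or an OCE of $Z$. Both are evaluated at time zero.

## 3 Reducing the Objective to an Augmented Problem

### 3.1 OCEs and risk aversion

For a concave $\varphi\in C^1(\mathbb R)$ with $\varphi(0)=0$ and $\varphi'(0)=1$, the OCE of Ben-Tal and Teboulle (2007) is
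$$\operatorname{OCE}_\varphi(Z)=\sup_{\eta\in\mathbb R}\{\eta+\mathbb E\,\varphi(Z-\eta)\}.$$

For $A>0$, let $\mathcal U_A$ consist of the $C^1$ functions $U$ on an interval $(y_0,\infty)$, $y_0\ge-\infty$, such that $U'>0$ and $e^{Ay}U'(y)$ is nondecreasing. For smooth $U$ this means $-U''/U'\le A$. Concavity is not required.

### 3.2 The augmented value function

Let the *account* $Y_s$ be $y$ plus the dividends paid so far, discounted to time zero. For a company that starts at time $t$ with surplus $x$ and account $y$, define
$$J(t,x,y)=\sup_D\mathbb E\,U(Y_\infty)=\sup_D\mathbb E\,U(y+z_tZ).\tag{1}$$
This augmentation appears in Bäuerle and Ott (2011) and Bäuerle and Rieder (2014). The reduction used by Xie (2025) takes the following form here.

**Proposition 3.1.** *Take $U=\varphi$. A strategy maximizes $\operatorname{OCE}_\varphi(Z)$ if and only if it attains $J(0,x,-\eta)$ for some maximizer $\eta$ of $\eta+J(0,x,-\eta)$ over $[0,x+c/\delta]$.*

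### 3.3 Barrier strategies

Between claims, a strategy is deterministic. A *plan* from $(t,x,y)$ is a right-continuous nondecreasing path $(Y_s)_{s\ge t}$ with $Y_{t-}=y$. If no claim occurs, it leaves the surplus
$$X_s=x+c(s-t)-e^{\delta s}(Y_s-y)+\delta\int_t^s e^{\delta r}(Y_r-y)\,dr.\tag{2}$$
The plan is *feasible* if $X\ge0$.

**Definition 3.2.** A *barrier* is an upper semicontinuous function $b(t,y)$ with values in $[0,\infty]$. A plan *respects* $b$ if $X_s\le b(s,Y_s)$ for all $s$. The *barrier strategy* follows the least plan respecting $b$, initially and after each claim that the company survives.

Lemma A.1 shows that this strategy is well defined. For constant $b$, it is the classical one.

## 4 Risk-Sensitive Barriers

### 4.1 Single crossing and the q-function

Suppose shareholders are willing to give up $d$ units of surplus in exchange for raising their account from $y$ to $y'$. The first theorem says that they remain willing when the surplus is larger. This is a single-crossing condition in the sense of Milgrom and Shannon (1994).

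**Theorem 4.1.** *Let $\bar F(x)=e^{-\beta x}$ and $U\in\mathcal U_\beta$. For all $t,x,d,h\ge0$ and $y'\ge y+z_td$,*
$$J(t,x+d,y)\le J(t,x,y')\quad\Longrightarrow\quad J(t,x+h+d,y)\le J(t,x+h,y').$$

The q-function of Jia and Zhou (2023) measures the advantage of an action per unit of time. Since dividends can be paid in lumps, we measure it per unit paid:
$$q(t,x,y)=\lim_{a\downarrow0}\frac{J(t,x-a,y+z_ta)-J(t,x,y)}{a},\qquad x>0.$$

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, $q$ exists. Let $b$ be the upper semicontinuous envelope of*
$$(t,y)\mapsto\sup\{x>0:q(t,x,y)<0\},\qquad \sup\emptyset=0.$$
*The barrier strategy for $b$ is optimal from every state $(t,x,y)$.*

The theorem covers power and logarithmic utility whenever initial wealth exceeds the relative risk aversion times the mean claim. For an OCE, one finds $\eta$ from Proposition 3.1 and starts the account at $-\eta$.

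### 4.2 Sharpness

**Theorem 4.3.** *Let $F$ be atomless and $A>0$. Suppose that $F$ has no density $f$ for which $e^{Ax}f(x)$ is nonincreasing on $(0,\infty)$. Then there are $c,\lambda,\delta>0$ and an OCE with $\varphi\in\mathcal U_A$ for which no barrier strategy is optimal from $x=0$.*

Combining Proposition 3.1 with Theorems 4.2 and 4.3 gives the threshold.

**Corollary 4.4.** *For exponential claims of rate $\beta$, the following are equivalent:*

1. *$A\le\beta$.*
2. *For all $c,\lambda,\delta$ and $U\in\mathcal U_A$, one barrier is optimal from every state.*
3. *For all $c,\lambda,\delta,x$ and every OCE with $\varphi\in\mathcal U_A$, some barrier strategy is optimal.*

An atomless heavy-tailed law satisfies the hypothesis of Theorem 4.3 for every $A>0$. This includes the Pareto tails $(1+x)^{-p}$, for which a constant barrier is optimal under risk neutrality by Loeffen's theorem.

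**Remark 4.5.** The threshold is sharp over all $(c,\lambda,\delta)$, and the counterexamples use rare claims and large premiums. We do not determine the threshold for each fixed triple, or prove sufficiency for non-exponential claims.

## 5 Application to Mean-Variance Payout

The objective
$$\operatorname{MV}(Z)=\mathbb EZ-\frac\alpha2\operatorname{Var}Z$$
is the OCE of $\varphi(v)=v-\alpha v^2/2$, which lies in no class $\mathcal U_A$. Cao et al. (2025) study time-consistent equilibria for this objective in a diffusion model. We consider the optimum at time zero.

**Theorem 5.1.** *For every atomless claim law, including the exponential law, there are $c,\lambda,\delta,\alpha>0$ for which no barrier strategy maximizes $\operatorname{MV}(Z)$ from $x=0$.*

The proof in Appendix B has a simple interpretation. The company holds a reserve against ruin and forgoes interest on it. A small claim leaves shareholders short of their target. They recover the shortfall by releasing reserves early, so the claim brings dividends forward.

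## A Theory of Risk-Sensitive Barriers

**Notation.** A state is $S=(t,x,y)$. Its *ceiling* $\Gamma=y+z_t(x+c/\delta)$ is an upper bound for $Y_\infty$. Along a plan,
$$d\Gamma_s=-\delta z_sX_s\,ds.\tag{3}$$
Before ruin, no strategy leaves a region $\{y\ge y_1,\ \Gamma\le y_2\}$, where $y_1>y_0$. In Appendices A and C, constants $C$ are uniform on such regions.

We use the standard dynamic programming principle at claim times (Davis, 1993). The continuation of an optimal strategy after a claim is almost surely optimal, and
$$J(t,x,y)=\sup_{\text{feasible plans}}\int_t^\infty\lambda e^{-\lambda(s-t)}M(s,X_s,Y_s)\,ds,\tag{4}$$
where
$$M(t,x,y)=\bar F(x)U(y)+\int_{(0,x]}J(t,x-\xi,y)\,F(d\xi).$$

### A.1 Least plans

**Lemma A.1.** *For every barrier and state there is a least plan respecting the barrier. It is feasible and depends measurably on the state. If $Y$ is this plan and $\hat Y$ is the plan that replaces it after a survived claim, then $\hat Y\le Y$.*

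*Proof.* The plan that pays everything respects $b$. Let $Y$ be the pointwise infimum of all plans respecting $b$. It is nondecreasing and upper semicontinuous, hence right-continuous.

Fix $s$ and choose plans $Y^n$ respecting $b$ with $Y^n_s\to Y_s$. Since $Y^n\ge Y$, (2) gives
$$X_s\le X^n_s+o(1)\le b(s,Y_s^n)+o(1).$$
Upper semicontinuity of $b$ shows that $Y$ respects $b$.

The function $w=Y+zX$ is absolutely continuous, with $w'=z(c-\delta X)$. It increases wherever $w<Y$, so $\min(Y,w)$ is a plan. By (2), its surplus is at most $X^+$, so it respects $b$. Minimality gives $Y\le w$, which is feasibility.

If the initial states converge, every Helly limit of their least plans respects $b$. Time averages of the least plan are therefore lower semicontinuous in the state, which gives measurability.

Finally, a claim only lowers the surplus. The remainder of $Y$ still respects $b$ after the claim, so $\hat Y\le Y$. ∎

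### A.2 Regularity

For the rest of this appendix, assume the hypotheses of Theorem 4.1. A function is *semiconvex* if adding $C|\cdot|^2$ makes it convex; see Cannarsa and Sinestrari (2004) for this technique.

**Lemma A.2.** *The function $J$ is locally Lipschitz and locally semiconvex, up to the boundary $x=0$. Its difference quotients in $y$ are locally bounded below by a positive constant.*

*Proof.* In (1), the set of attainable $Z$ depends only on $x$. Also $U'$ is locally bounded and bounded away from zero, and $U''\ge-\beta U'$. This gives the assertions in the variables $(t,y)$.

The function $J$ is nondecreasing in $x$. Waiting for time $h/c$ gives
$$J(t,x,y)\ge J(t+h/c,x+h,y)-Ch,$$
so $J$ is Lipschitz in $x$ too.

It follows that $M$ is Lipschitz and is semiconvex in $(t,y)$. Since $M_x=\beta(J-M)$ is Lipschitz, all second derivatives of $M$ involving $x$ are bounded. Thus $M$ is jointly semiconvex.

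Take a feasible plan from $x>0$, and write its cumulative payments $D$ in elapsed time. Put
$$\psi_s=\frac1x\min\Big\{x,\inf_{r\le s}X_r\Big\}.$$
The increments of $x(1-\psi)$ are at most those of $D$. Hence, for every $x'\ge0$, the payments $D+(x'-x)(1-\psi)$ are nondecreasing. Starting from $x'$, they leave the surplus $X+(x'-x)\psi\ge0$.

At each elapsed time, the resulting state is a smooth function of the initial state $(t',x',y')$. Its first two derivatives are locally bounded, uniformly in the plan and the time. The corresponding integrals in (4) are therefore uniformly locally semiconvex. Their supremum is $J$ on $\{x>0\}$, and continuity covers the boundary. ∎

Consequently $q$ exists and is upper semicontinuous. It is nonpositive because an immediate payment is always allowed.

### A.3 Martingale characterization

Let $\partial J(S)$ be the set of limits of gradients at interior differentiability points tending to $S$. These sets are nonempty and locally bounded, and they have a closed graph. By semiconvexity, each $p\in\partial J(S)$ satisfies
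$$J(S')\ge J(S)+p\cdot(S'-S)-C|S'-S|^2\tag{5}$$
for nearby states $S'$. Define
$$H(S,p)=p_t+cp_x+\lambda(M-J)(S),\qquad Q(S,p)=z_tp_y-p_x .$$
Waiting briefly and paying a small amount show that $H\le0$ and $Q\le0$ at differentiability points. Both inequalities pass to limits.

Given a feasible plan, fill in its jumps by line segments and parametrize it by $\ell=$ elapsed time plus dividends paid. This gives a Lipschitz path $S(\ell)$. Write $s(\ell)$ and $D(\ell)$ for the time and the cumulative payment.

**Proposition A.3.** *The integral in (4), minus $J(t,x,y)$, equals*
$$\int_0^\infty e^{-\lambda(s(\ell)-t)}\big[H(S(\ell),p)\,s'(\ell)+Q(S(\ell),p)\,D'(\ell)\big]\,d\ell.\tag{6}$$
*For almost every $\ell$, the bracket is the same for all $p\in\partial J(S(\ell))$.*

*Proof.* Where $S$ and $J\circ S$ are differentiable, apply (5) on both sides of $\ell$. This gives $(J\circ S)'=p\cdot S'$ for every such $p$. Now integrate the derivative of $e^{-\lambda(s-t)}J(S)$, using that $J$ is bounded along the path. ∎

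The vanishing of (6) is the martingale condition for the value process up to the next claim.

## B Details on the Counterexamples

Here $F$ is atomless and $\delta=1$. Let $x_F\le\infty$ be the right endpoint of $F$. For $k>0$, define
$$m(k)=\text{the smallest minimizer of }\ \bar F(x)+kx\ \text{ over }x\ge0.$$
The function $m$ is nonincreasing and right-continuous, with $m(k)\le1/k$ and $m(0+)=x_F$. The minimizer is unique for all but countably many $k$.

A plan *tracks* a step function if it pays any surplus above that function and retains all premiums while below it.

### B.1 Proof of Theorem 4.3

We first identify the optimal reserve in a family of models. We then compare the reserves before and after a claim.

**The models.** Fix $\kappa>0$. For large $n$, set
$$c=n^2,\qquad L=n^2-n,\qquad \lambda=\frac{e^{-AL}}{\kappa n},\qquad \varphi'(v)=\min\{e^{-Av},e^{AL}\},\qquad\varphi(0)=0.$$
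Then $\varphi$ is concave and belongs to $\mathcal U_A$. For $s\in[0,1]$ we have $ce^{-s/n}=L+n(1-s)+O(1)$. Thus, uniformly for bounded $G,G'$,
$$\lambda\big[\varphi(G)-\varphi(G'-ce^{-s/n})\big]=\frac{1-s}{\kappa}+O(1/n).\tag{7}$$

**The optimal reserve.** Take states with times $t_n=o(1/n)$ and ceilings $\Gamma^n\to-\gamma$. Let $X^n$ be the claim-free surplus of strategies that are optimal for $U=\varphi$ from these states. We claim that
$$X^n_{s/n}\to m\Big(\frac{\kappa e^{A\gamma}}{1-s}\Big)\ \text{ in measure on }(0,1),\qquad \int_{t_n}^{1/n}X^n_r\,dr\to0.\tag{8}$$

Define the regret of a strategy as $R=\varphi(\Gamma^n)-\mathbb E\,\varphi(Y_\infty)$. Always $Y_\infty\le\Gamma^n$. If no claim occurs by time $1/n$, then (3) gives
$$Y_\infty\le\Gamma^n-\int_{t_n}^{1/n}e^{-r}X_r\,dr.$$
If the first claim causes ruin at time $r$, then $Y_\infty\le\Gamma^n-ce^{-r}$. Concavity and (7) yield, for every strategy,
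$$nR\ge(1-o(1))\int_{nt_n}^1\Big[e^{A\gamma}X_{s/n}+\frac{1-s}{\kappa}\bar F(X_{s/n})\Big]ds-o(1).\tag{9}$$

For the reverse bound, track a fixed step function of $s=nr$ until time $1/n$ or the first claim, and then pay everything. Three error terms arise.

- Reaching the steps takes time $O(1/c)=o(1/n)$.
- A survived claim before $1/n$ has probability at most $\lambda/n$, and the conditional regret is $O(1)$.
- Ruin after $1/n$ contributes at most
$$C\lambda\int_0^{L+1}\frac{e^{Av}-1}{v}\,dv=O(n^{-3}),$$
by the substitution $v=ce^{-r}$.

Hence $nR$ converges to the integral in (9), taken over $(0,1)$ and evaluated at the step function.

Step functions approximate the bounded monotone function in (8), which minimizes the integrand pointwise. Optimal strategies therefore minimize the integral asymptotically. For almost every $s$, the integrand is continuous and coercive in $X$ and has a unique minimizer. This proves (8), and it shows that the optimal regret is $O(1/n)$.

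**The effect of a claim.** Suppose that for every large $n$ some barrier strategy maximizes $\operatorname{OCE}_\varphi$ from $x=0$. By Proposition 3.1, it is optimal for $U=\varphi$ from an account $-\eta_n$, with ceiling $\Gamma^n=c-\eta_n$.

Its OCE is at most $c-\Gamma^n+\varphi(\Gamma^n)$. Taking $\eta=c$ shows that the optimal OCE is at least $c-O(1/n)$. Hence $\Gamma^n\to0$, and (8) holds with $\gamma=0$.

Let $\xi\in\operatorname{supp}F$ satisfy $\xi<m(\kappa)$. By (8) and right-continuity of $m$, there is positive probability of surviving a first claim of size $\xi+o(1)$ at a time $o(1/n)$. Choose such a claim after which the continuation is optimal. The new ceiling tends to $-\xi$, so the new claim-free surplus $\hat X^n$ satisfies (8) with $\gamma=\xi$.

Lemma A.1 gives $\hat Y\le Y$. By the definition of the ceiling and (8), between the claim and time $1/n$,
$$X^n_r-\hat X^n_r\le e^r(\Gamma_r-\hat\Gamma_r)\le\xi+o(1).$$
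Letting $n\to\infty$ and then $s\downarrow0$ gives
$$m(\kappa e^{A\xi})\ge m(\kappa)-\xi.\tag{10}$$
This is trivial when $\xi\ge m(\kappa)$. So if the conclusion of the theorem fails, (10) holds for all $\kappa>0$ and all $\xi\in\operatorname{supp}F$.

**The claim law.** Suppose $\xi_0=\min\operatorname{supp}F>0$. No minimizer of $\bar F(x)+kx$ lies in $(0,\xi_0]$, so $m$ jumps to zero at some $k_0$. The left limit $m(k_0-)$ is a positive minimizer and therefore exceeds $\xi_0$. This contradicts (10) with $\xi=\xi_0$ and $\kappa\uparrow k_0$.

Thus the support contains arbitrarily small positive numbers. Iterating (10) and using monotonicity extends it to every $\xi>0$. In particular, $m$ is continuous and takes every value in $(0,x_F)$.

If $x=m(k)$, then $-k$ is a subgradient of $\bar F$ at $x$. So $\bar F$ is convex on $(0,x_F)$, and choosing one such $k$ for each $x$ defines a density $f(x)=k$. For $0<x<x'<x_F$, the extended inequality (10) gives
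$$x'-x\le A^{-1}\log\frac{f(x)}{f(x')}.$$
Hence $e^{Ax}f(x)$ is nonincreasing, contrary to the hypothesis. ∎

### B.2 Proof of Theorem 5.1

Choose $\xi\in\operatorname{supp}F$ with $0<\xi<x_F$. Take $\kappa$ so small that
$$I^*:=\int_0^\infty e^{-r}m(\kappa e^r)\,dr>\xi.$$
Set $c=\alpha=n$ and $\lambda=2/(\kappa n^3)$. Suppose that a barrier strategy is optimal for every large $n$.

**The optimal reserve.** Consider any strategy, with claim-free surplus $X$. Its claim-free present value is $Z^0=c-I$, where $I=\int_0^\infty e^{-r}X_r\,dr$.

If the first claim occurs at time $r$, then $|Z-Z^0|\le c(1+r)e^{-r}$. Thus $|\mathbb EZ-Z^0|\le2\lambda c$, and
$$c-\operatorname{MV}(Z)=I+\frac\alpha2\mathbb E(Z-Z^0)^2+o(1).$$
Comparison with paying everything shows that $I=O(1)$ at the optimum. Ruin by the first claim at time $r$ gives $Z^0-Z\ge ce^{-r}-I$. Hence, at the optimum,
$$c-\operatorname{MV}(Z)\ge\int_0^\infty\Big[e^{-r}X_r+\frac{e^{-2r}}{\kappa}\bar F(X_r)\Big]dr-o(1).$$

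This bound is asymptotically attained by tracking a compactly supported step function and paying everything after the first claim. Indeed, reaching the steps takes time $O(1/c)$, and survived claims contribute $O(\alpha\lambda(1+\lambda c^2))=o(1)$.

As in B.1, the optimal surplus therefore converges to $m(\kappa e^r)$ locally in measure. The term containing $\bar F$ converges by domination, so $I\to I^*$. By Scheffé's lemma, the surplus converges in $L^1(e^{-r}dr)$.

**The effect of a claim.** The strategy maximizes $\mathbb E\,\varphi(Z-\eta)$ with $\eta$ fixed at its own mean, and
$$\eta=Z^0+o(1)=c-I^*+o(1).$$
Since $\xi<I^*\le m(\kappa)$, we can choose a survived first claim, at time $o(1)$ and of size $\xi_n\to\xi$, after which the continuation is optimal.

Start the account at zero. The ceiling after this claim is $c-\xi+o(1)>\eta$. One available continuation pays everything until the account reaches $\eta$, and then stops paying. If the next claim occurs at time $r$, it gives $0\le\eta-Z\le ce^{-r}$. Its conditional expected utility is at least
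$$-\lambda c-\alpha\lambda c^2=-O(1).\tag{11}$$

For the barrier continuation, let $E_r=\Gamma_r-\hat\Gamma_r$ be the gap between the ceilings without and with the claim. By (3) and Lemma A.1,
$$E_r'=-e^{-r}(X_r-\hat X_r)=-E_r+(Y_r-\hat Y_r)\ge-E_r .$$
Therefore $E_r\ge\xi_ne^{-r}$. Fix $\rho>0$ with $m(\kappa e^\rho)<\xi$. For some $\varepsilon>0$ and all large $n$,
$$\hat\Gamma_\rho\le Z^0+\int_\rho^\infty e^{-r}X_r\,dr-\xi_ne^{-\rho}\le\eta-\varepsilon.$$

With conditional probability tending to one, no further claim occurs before $\rho$. On that event, $\varphi(Z-\eta)\le-\alpha\varepsilon^2/2$. Since $\varphi\le1/(2\alpha)$ everywhere, the conditional expected utility tends to $-\infty$. This contradicts (11). ∎

## C Proofs

### C.1 Proof of Proposition 3.1

The map $\eta\mapsto\eta+\mathbb E\,\varphi(Z-\eta)$ is nondecreasing for $\eta\le0$ and nonincreasing for $\eta\ge x+c/\delta$. Between these points it is Lipschitz, uniformly in the strategy. So both its supremum and that of $\eta+J(0,x,-\eta)$ are attained there. Exchanging the suprema over $\eta$ and $D$ proves the claim. ∎

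### C.2 Proof of Theorem 4.1

We find a class of functions preserved by a discrete-time Bellman step and then pass to the limit.

**The invariant class.** Call $g$ *$\beta$-convex* if it is a convex function of $e^{-\beta x}$, that is, if $g''+\beta g'\ge0$ as a distribution. This property is preserved by shifts, mixtures and suprema. It implies
$$g(x_2+h)-g(x_1+h)\ge e^{-\beta h}\,[g(x_2)-g(x_1)],\qquad x_1\le x_2,\ h\ge0.\tag{12}$$

Let $v(x,y)\ge U(y)$ be continuous, and nondecreasing and $\beta$-convex in each variable. Define
$$Kv(x,y)=e^{-\beta x}U(y)+\int_0^x\beta e^{-\beta(x-u)}v(u,y)\,du.$$
Then $Kv$ has the same properties. In the variable $x$, this follows from $(Kv)_x=\beta(v-Kv)$.

For a triple $(d,y,y')$, write
$$\phi(x)=v(x+d,y)-v(x,y'),\qquad \chi(x)=Kv(x+d,y)-Kv(x,y').$$
These functions satisfy
$$(e^{\beta x}\chi)'=\beta e^{\beta x}\phi,\qquad \chi(0)=Kv(d,y)-U(y').\tag{13}$$

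For $z\in(0,1]$, call such a $v$ *$z$-regular* if, for all $x,d,h\ge0$ and $y'\ge y+zd$:

- **(a)** $v(x+d,y)\ge v(x,y+zd)$;
- **(b)** $\phi(x)\le0$ implies $\phi(x+h)\le0$;
- **(c)** if $Kv(d-a,y+za)\le U(y')$ for all $a\in[0,d]$, then $\phi(0)\le0$.

The function $U(y+zx)$ is $z$-regular.

Now fix a $z$-regular $v$, together with $\Delta>0$, $\theta\in(0,1)$ and $\tilde z\in[z,1]$. Put
$$W(x,y)=[(1-\theta)v+\theta Kv](x+c\Delta,y),\qquad \tilde v(x,y)=\max_{0\le a\le x}W(x-a,y+\tilde za).$$
We show that $\tilde v$ is $\tilde z$-regular whenever $\tilde v\ge v$.

**Reduced pairs.** Call $(d,y)$ *reduced* if $a=0$ maximizes $Kv(d-a,y+za)$ over $[0,d]$. For an arbitrary $(d,y)$, take a maximizer $a^*$ and put $(\hat d,\hat y)=(d-a^*,y+za^*)$. This pair is reduced. We claim that
$$W(x+d,y)\le W(x+\hat d,\hat y)\qquad\text{for all }x\ge0.\tag{14}$$

For $a\in[0,a^*]$, let $\phi_a,\chi_a$ belong to the triple $(a^*-a,\ y+za,\ \hat y)$. Property (a) gives $\phi_a\ge0$, and maximality gives $\chi_a(\hat d)\le0$. By (13), $\chi_a(0)\le0$ for all these $a$. Properties (c) and (b) then force $\phi_0\equiv0$. So $\chi_0\le0$ by (13), and (14) follows.

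**Single crossing before payment.** Let $(d,y)$ be reduced and $y'\ge y+zd$. We claim that
$$W(x+d,y)\le W(x,y')\ \Longrightarrow\ W(x+h+d,y)\le W(x+h,y').\tag{15}$$
Put $g=(1-\theta)\phi+\theta\chi$ and suppose $g(u)\le0$. It suffices to show that $g(u+h)\le0$.

If $\phi(u)>0$, then $\phi>0$ on $[0,u]$ by (b). Since the pair is reduced, (c) gives $\chi(0)>0$. Then $\chi(u)>0$ by (13), contradicting $g(u)\le0$.

So $\phi(u)\le0$. By (b) and (13), $\chi(u+h)\le e^{-\beta h}\chi(u)$. By (a) and continuity, there is $d'\in[d,(y'-y)/z]$ with $v(u+d',y)=v(u,y')$. Applying (b) to $d'$ and then (12) gives
$$\phi(u+h)\le v(u+h+d,y)-v(u+h+d',y)\le e^{-\beta h}\phi(u).$$
Thus $g(u+h)\le e^{-\beta h}g(u)\le0$.

**The Bellman step.** Continuity, monotonicity, $\tilde v\ge U$, property (a) and $\beta$-convexity in $y$ follow from the definition of $\tilde v$.

For $\beta$-convexity in $x$, let $a$ be an optimal payment at $x>0$.

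- If $a<x$, the function $x'\mapsto W(x'-a,y+\tilde za)$ touches $\tilde v(\cdot,y)$ from below near $x$.
- If $a=x$, the function $x'\mapsto W(0,y+\tilde zx')$ does so.

Both functions are $\beta$-convex. For the second, this uses $\tilde z\le1$ and $\beta$-convexity in $y$, which is where the bound on risk aversion is needed. A continuous function that is locally touched from below by a convex function at every interior point is convex. Apply this in the variable $e^{-\beta x}$.

For (b), let $y'\ge y+\tilde zd$ and $\tilde v(x+d,y)\le\tilde v(x,y')$. Let $a$ be optimal at $(x+h+d,y)$ and let $a'$ be optimal at $(x,y')$. If $a\ge d$, paying $a-d$ from $(x+h,y')$ gives the conclusion. Otherwise set
$$x_1=x-a',\qquad d_1=d-a+a',\qquad y_1=y+\tilde za,\qquad y_1'=y'+\tilde za'.$$
Let $(\hat d,\hat y)$ be the reduction of $(d_1,y_1)$. Since $z\le\tilde z$, we have $y_1'\ge\hat y+z\hat d$ and
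$$W(x_1+\hat d,\hat y)\le\tilde v(x+d,y)\le\tilde v(x,y')=W(x_1,y_1').$$
By (14) and (15),
$$\begin{aligned}\tilde v(x+h+d,y)&=W(x_1+h+d_1,y_1)\le W(x_1+h+\hat d,\hat y)\\&\le W(x_1+h,y_1')\le\tilde v(x+h,y').\end{aligned}$$

For (c), assume its hypothesis for $\tilde v,\tilde z$, and let $a$ be optimal at $(d,y)$. Since $v\le\tilde v$ and $z\le\tilde z$, the triple $(d-a,\ y+\tilde za,\ y')$ satisfies the hypothesis of (c) for $v,z$. For this triple, $\phi\le0$ everywhere by (c) and (b), and then $\chi\le0$ by (13). Hence
$$\tilde v(d,y)=W(d-a,y+\tilde za)\le W(0,y')=\tilde v(0,y').$$

**Passage to continuous time.** Consider a model with periods of length $\Delta$. Each period begins with a dividend. The premium $c\Delta$ follows, and then a claim with probability $\theta=1-e^{-\lambda\Delta}$. After the last period, the remaining surplus is paid out.

Its finite-horizon values arise from $U(y+zx)$ by the step above, with $z=z_{t+\Delta}$ and $\tilde z=z_t$. The condition $\tilde v\ge v$ holds because an earlier start and an extra period can only increase the value. So these values are all regular.

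They converge to $J$ as the horizon tends to infinity and then $\Delta\to0$. To see this, note that dividends after elapsed time $T$ are worth at most $e^{-\delta T}(x+cT+c/\delta)$. The discrete interclaim times are exponential times rounded up to the grid. Closing the company at the $j$-th claim therefore changes the value in either model by an amount that tends to zero as $j\to\infty$, uniformly in $\Delta$.

For fixed $j$, the values are obtained by iterating (4) from $U(y)$, with grid plans and rounded claim times in the discrete model. The continuous-time iterates are Lipschitz, as in Lemma A.2. Every grid plan is feasible in continuous time. Conversely, sampling the cumulative payments of a feasible plan on the grid changes $(X,Y)$ by $O(\Delta)$ in $L^1(e^{-\lambda s}ds)$, uniformly over plans from a compact set of states. Induction on $j$ gives locally uniform convergence.

Finally, suppose $J(t,x+d,y)\le J(t,x,y')$. Replacing $y'$ by any $y''>y'$ makes the inequality strict, so it holds for sufficiently accurate approximations. Apply (b), pass to the limit, and let $y''\downarrow y'$. ∎

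### C.3 Proof of Theorem 4.2

We show that (6) vanishes for the least plan respecting $b$.

**The waiting region.** The set $\mathcal N=\{x>0,\ q<0\}$ is relatively open in the state space. Suppose $q(t,x,y)=0$, and take $r>z_t$. The lower bound in Lemma A.2 gives
$$J(t,x,y)\le J(t,x-a,y+ra)$$
for all small $a>0$. Theorem 4.1 transfers this inequality to $x+h$. Hence $q(t,x+h,y)\ge-C(r-z_t)$, and letting $r\downarrow z_t$ gives $q(t,x+h,y)=0$.

So each section of $\mathcal N$ is an initial interval in $x$, and
$$\{0\le x\le b(t,y)\}=\overline{\mathcal N}\cup\{x=0\}.\tag{16}$$

**Time spent at or below the barrier.** Every state $S$ in (16) has some $p\in\partial J(S)$ with $H(S,p)=0$. By the closed graph property, it suffices to prove this for $S\in\mathcal N$ and for $x=0$.

If it fails, then $H\le-\varepsilon$ throughout a neighborhood of $S$, for some $\varepsilon>0$. When $S\in\mathcal N$, we may also arrange that $Q\le-\varepsilon$ there. When $x=0$, every feasible plan stays in the neighborhood for a fixed time. In both cases, (6) is bounded above by a negative constant for all plans, contradicting (4).

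In particular, $H=0$ almost everywhere in $\mathcal N$.

**Payments.** For $S=(t,x,y)\in\mathcal N$, write $S_u=(t+u,x+cu,y)$. If $S_r\in\mathcal N$ for all $r<u$, then
$$J(S)=\int_0^u\lambda e^{-\lambda r}M(S_r)\,dr+e^{-\lambda u}J(S_u).$$
This follows from $H=0$ for almost every such segment, and from continuity for all of them.

From the state $(t,x-a,y+z_ta)$, the corresponding relation holds with $\ge$. Subtract, divide by $a$, and let $a\downarrow0$. Since $z_t\ge z_{t+u}$, we get
$$q(S)\ge-Cu+e^{-\lambda u}q(S_u).$$
Thus, if $q(S)\le-\varepsilon$, the waiting path cannot leave $\mathcal N$ before elapsed time $\varepsilon/(2C)$.

Now consider a point $S(\ell)$ of the least plan at which some $p\in\partial J(S(\ell))$ has $Q<0$. It is a limit of states with $q\le-\varepsilon$, for some $\varepsilon>0$. So the waiting path from it stays in $\overline{\mathcal N}$ for a positive time.

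Freeze the account during that time and then return to the original plan. By (2) and (16), the modified plan respects $b$. Minimality forces the two plans to agree, so $D'(\ell)=0$ if this derivative exists.

**Conclusion.** For almost every $\ell$, the inequality $D'(\ell)>0$ implies $Q=0$ for all $p\in\partial J(S(\ell))$. The inequality $s'(\ell)>0$ places the state in (16), where some such $p$ has $H=0$. By Proposition A.3, (6) vanishes, so the least plan attains (4) from every state.

Iterating at claim times, $J(t,x,y)$ equals the expected value of $J$ after the $j$-th claim under the barrier strategy. Here $J$ is read as $U(Y)$ after ruin. The present value of the remaining dividends tends to zero boundedly as $j\to\infty$. Hence $J(t,x,y)=\mathbb E\,U(Y_\infty)$ under the barrier strategy. ∎
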